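\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\anc}{\psi_{\mathrm{anc}}}
\newcommand{\avg}{\psi_{\mathrm{avg}}}
\newcommand{\ord}{\psi_{\mathrm{ord}}}

\title{A Constant-Factor Convex Surrogate for the Harmonic\\ Ranking Error with One Score per Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tasks such as image annotation, a learner gives a score to each of $L$ labels and sorts the scores. The MIMLfast approach measures the resulting list by a harmonic ranking error and trains on a hinge surrogate. We ask how far this surrogate can be improved when the score functions are unrestricted and the expected surrogate loss is minimized. We show that the hinge can lead to $L/4$ times the Bayes error. We then construct a convex surrogate, again with one score per label, whose minimizers have at most $72$ times the Bayes error. This holds for every distribution, every $L$, and every nonincreasing sequence of rank weights. For harmonic weights, no convex surrogate with sorted scores achieves a factor below $2-o(1)$, and the standard designs achieve no constant factor at all. Least-squares and weighted pairwise surrogates lose a factor $\Omega(L/\log^2L)$. The minimum of any convex upper bound on the error can exceed the Bayes error by the same factor. A rule that decodes expectations of the label set in an arbitrary way needs $\exp(\Omega(\sqrt L/\log^2L))$ of them to reach a constant factor. The lower bounds allow label sets of any size.
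\end{abstract}

\noindent\textbf{Keywords:} multi-label ranking, MIMLfast, convex surrogate, approximation ratio, lower bound

\section{Introduction}
In binary classification, replacing the error by the hinge loss costs nothing in the limit: an unrestricted minimizer of the expected hinge loss has the Bayes error. Many applications, however, ask for a ranked list of labels. An image is shown with its best tags first, for example, and a gene is reported with its most likely functions first. Mistakes near the top of such a list matter most. The harmonic ranking error \cite{UBG09} expresses this by charging $H_R=1+\frac12+\dots+\frac1R$ for each relevant label that is ranked below $R$ irrelevant ones.

Huang, Gao and Zhou \cite{HGZ13} built MIMLfast on this error. They bound it by a hinge surrogate (their Lemma~1), and support this choice with an optimality result for the hinge among convex losses, proved for binary linear classification \cite{BLSS12}. Whether the hinge is a good choice for the ranking error is a separate question. Work on the consistency of ranking surrogates \cite{DMJ10,GZ11,CUG12,CU20} shows that convex losses often fail to reach the Bayes error exactly, so we ask for the best \emph{factor} by which they can miss it. The best guarantee that we know to follow from earlier work is $O(L/\log L)$, where $L$ is the number of labels (see Section~4).

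In this paper, we construct a convex surrogate with factor at most $72$. Like the hinge, it takes one score per label, and the prediction is obtained by sorting. Its design has two parts. First, each score is compared with an anchor determined by the number of relevant labels, and the \emph{slope} of the loss is made to track the ranking error. Second, each example chooses its own margins, which grow when many labels crowd around the anchor. The guarantee holds for all nonincreasing rank weights and extends to approximate minimizers.

We also prove the lower bounds in Table~\ref{tab}. The hinge can therefore be improved by a factor of order $L$, and the new surrogate is optimal up to a constant. In contrast, the hinge cannot be improved much \emph{as a bound}: every convex upper bound on the error is loose by $\Omega(L/\log^2L)$, and the convex form of the hinge is loose by at most $L$. All results compare minimizers of the expected surrogate loss, over unrestricted scores, with the Bayes error. They do not describe the iterates of a particular optimizer.

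\begin{table}[h]
\caption{Worst-case ratio to the Bayes harmonic ranking error, over all distributions of label sets.}\label{tab}
\begin{center}
\begin{tabular}{l|c|c}
\hline
Method & Ratio & Theorem\\
\hline
Anchored surrogate & at most $72$ & \ref{thm:main}\\
Averaged hinge, as in MIMLfast & at least $(L+1)/4$ & \ref{thm:hinge}\\
Ordered hinge & between $(L+1)/4$ and $L$ & \ref{thm:hinge}\\
Least-squares or weighted pairwise surrogate & $\Omega(L/\log^2L)$ & \ref{thm:pair}\\
Any rule based on $\mathrm{poly}(L)$ expectations & $\Omega(L^{1/4}/\log^{3/2}L)$ & \ref{thm:plug}\\
Any convex surrogate with sorted scores & at least $2-o(1)$ & \ref{thm:two}\\
\hline
\end{tabular}
\end{center}
\end{table}

Section~2 constructs and analyzes the surrogate, and Section~3 proves the lower bounds. Related work is discussed in Section~4, and Section~5 concludes.

\section{The Anchored Surrogate}
Let $[L]=\{1,\dots,L\}$ be the labels. An example consists of a bag $X$ and a set $Y\subseteq[L]$ of relevant labels, and $\bar Y$ is the set of irrelevant ones. A ranking is a permutation $\pi$ that puts label $l$ in position $\pi(l)$. It \emph{sorts} a score vector $s\in\R^L$ if $s_l>s_j$ implies $\pi(l)<\pi(j)$.

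Fix weights $1=\alpha_1\ge\alpha_2\ge\dots\ge0$, write $x_+=\max\{x,0\}$, and let
\[
\phi(x)=\sum_{r\ge1}\alpha_r\min\{1,(x-r+1)_+\}.
\]
This function is nondecreasing and $1$-Lipschitz. It vanishes for $x\le0$ and is concave on $[0,\infty)$, and $\phi(R)=\alpha_1+\dots+\alpha_R$ at positive integers. The ranking error is
\begin{equation}\label{eq:loss}
\ell(\pi,Y)=\sum_{l\in Y}\phi(R_l)=\sum_{r=1}^{|\bar Y|}\alpha_rn_r,
\end{equation}
where $R_l$ counts the irrelevant labels before $l$, and $n_r$ counts the relevant labels after the $r$-th irrelevant one. The error of MIMLfast has $\alpha_r=1/r$.

For a distribution $p$ of $Y$, let $\Err_p(\pi)=E_p[\ell(\pi,Y)]$ and $\Err_p^*=\min_\pi\Err_p(\pi)$. A \emph{surrogate} is a function $\psi(s,Y)\ge0$ of $s\in\R^L$ and $Y$. It is convex if it is convex in $s$. We say that $\psi$ \emph{selects} $\pi$ at $p$ if the infimum of $E_p[\psi(s,Y)]$ over the scores sorted by $\pi$ equals the infimum over all scores. The \emph{ratio} of $\psi$ is the least $\rho\ge1$ such that
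\[
\Err_p(\pi)\le\rho\,\Err_p^*\qquad\text{for every $p$ and every $\pi$ selected at $p$},
\]
and is infinite if there is no such $\rho$. Ratio $1$ is the usual notion of calibration.

We first define the anchor. If each score were minus the position of its label in a perfect ranking, the value $-(|Y|+\frac12)$ would separate $Y$ from $\bar Y$. The \emph{violation vector} $v$ of $s$ records how far each score lies on the wrong side of this value:
\[
v_l=-s_l-|Y|-\tfrac12\quad(l\in Y),\qquad v_j=s_j+|Y|+\tfrac12\quad(j\in\bar Y).
\]
For a nonnegative vector $x$ indexed by $\bar Y$, let $\|x\|_\alpha$ be the maximum of $\sum_r\alpha_rx_{j_r}$ over all orderings $j_1,j_2,\dots$ of $\bar Y$. The decreasing order attains it. Put $\Phi(x)=\int_0^x\phi$ and $\Lambda(x)=\int_0^x\Phi$, and define
\begin{align*}
F_1(v)&=\sum_{l\in Y}\phi(v_l), & F_2(v)&=\big\|((v_j)_+)_{j\in\bar Y}\big\|_\alpha,\\
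G_1(v)&=\sum_{l\in Y}\Phi(v_l), & G_2(v)&=\tfrac12\big\|((v_j)_+^2)_{j\in\bar Y}\big\|_\alpha.
\end{align*}
The functions $F_1$ and $F_2$ imitate the two expressions in Eq.~\ref{eq:loss}, and $G_1,G_2$ are their convex antiderivatives. Indeed, if $v+\xi$ denotes adding $\xi$ to every coordinate, then $\frac{d}{d\xi}G_i(v+\xi)=F_i(v+\xi)$. The \emph{anchored surrogate} is
\begin{equation}\label{eq:anc}
\anc(s,Y)=\sum_{i=1}^2\ \max_{\xi\ge0}\big\{G_i(v+\xi)-4\Lambda(\xi)\big\}.
\end{equation}
We call the maximizers $\xi_1,\xi_2$ the \emph{margins} of $v$, and choose them arbitrarily if they are not unique.

\begin{lemma}\label{lem:basic}
The margins exist and satisfy $F_i(v+\xi_i)=4\Phi(\xi_i)$. The function $\anc$ is a convex surrogate.
\end{lemma}
\begin{proof}
The expression in braces has the continuous derivative $F_i(v+\xi)-4\Phi(\xi)$. For $\xi\ge\max\{L,2\|v\|_\infty\}$, we have $F_1(v+\xi)\le L\phi(\frac32\xi)$ and $F_2(v+\xi)\le\frac32\xi\phi(L)$. Both are at most $\frac32\xi\phi(\xi)$, whereas concavity gives $4\Phi(\xi)\ge2\xi\phi(\xi)$. Thus the derivative is eventually negative, and a maximizer exists. The derivative vanishes at a positive maximizer. At a maximizer $\xi_i=0$ it equals $F_i(v)\ge0$, so it vanishes there too. Taking $\xi=0$ shows that $\anc\ge0$. Each of its two terms is a maximum of convex functions of $s$.
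\end{proof}

In an actual ranking, an interval of length $\eta$ holds about $\eta$ labels. Scores need not be spread out in this way. The next lemma shows that they are, up to a constant, at scales above the margins.

\begin{lemma}\label{lem:crowd}
Let $\eta>0$. If $\eta\ge\xi_1$, then $N_1=|\{l\in Y:v_l\ge-\eta\}|$ satisfies $N_1\le9\eta$. If $\eta\ge\xi_2$, then $N_2=|\{j\in\bar Y:v_j\ge-\eta\}|$ satisfies $\phi(N_2)\le9\phi(\eta)$.
\end{lemma}
\begin{proof}
If $\eta\ge\xi_i$, monotonicity of $G_i$ and optimality of $\xi_i$ give
\[
\int_0^{2\eta}F_i(v+\eta+x)\,dx\le G_i(v+3\eta)-G_i(v+\xi_i)\le4\Lambda(3\eta).
\]
The integral is at least $N_1\Phi(2\eta)$ for $i=1$, and at least $2\eta^2\phi(N_2)$ for $i=2$. It therefore suffices to show that
\begin{equation}\label{eq:concave}
\frac{2\Lambda(3\eta)}{9\eta^2}\le\frac{\Phi(2\eta)}{2\eta}\le\phi(\eta).
\end{equation}
The first quantity is the mean of $\phi$ under the density $q_1(x)=2(3\eta-x)/(9\eta^2)$ on $[0,3\eta]$. The second is its mean under the uniform density $q_2$ on $[0,2\eta]$. Both densities have mean $\eta$, so the second inequality is Jensen's.

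For the first, let $a$ be the affine function that agrees with $\phi$ at $3\eta/4$ and $2\eta$. Between these points $\phi\ge a$ and $q_1\le q_2$. Elsewhere on $[0,\infty)$ both inequalities are reversed. Hence $\int\phi\,(q_1-q_2)=\int(\phi-a)(q_1-q_2)\le0$.
\end{proof}

We then bound the slopes at scores that come from a ranking.

\begin{lemma}\label{lem:comp}
Let $o$ be a ranking, and let $v^o$ be the violation vector of the scores $s_l=-o(l)$. For $\xi\ge0$ and $i=1,2$,
\[
F_i(v^o+\xi)\le\ell(o,Y)+\Phi(\xi).
\]
\end{lemma}
\begin{proof}
Take $R_l$ and $n_r$ with respect to $o$. If $l$ is the $k$-th relevant label from the bottom, then $o(l)=|Y|-k+1+R_l$, so $v^o_l=R_l-k+\frac12$. Since $\phi(R+x)\le\phi(R)+\phi(x)$ for $R\ge0$ and all real $x$,
\[
F_1(v^o+\xi)\le\ell(o,Y)+\sum_{k\ge1}\phi(\xi-k+\tfrac12).
\]
The $r$-th irrelevant label has position $r+|Y|-n_r$ and violation $n_r-r+\frac12$, which decreases in $r$. Thus
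\[
F_2(v^o+\xi)\le\ell(o,Y)+\sum_{r\ge1}\alpha_r(\xi-r+\tfrac12)_+.
\]
The two remainders are equal, by the definition of $\phi$ and the identity $\sum_{k\ge1}\min\{1,(x-k+1)_+\}=x_+$. By convexity of $x\mapsto(\xi-x)_+$, the second is at most $\sum_r\alpha_r\int_{r-1}^r(\xi-x)_+\,dx=\Phi(\xi)$.
\end{proof}

We can now state the guarantee. For a measurable score function $f$, let $\Err(f)$ be the expected error of a ranking that sorts $f(X)$, with any measurable rule for ties. Let $\Err^*$ be the Bayes error, that is, the least expected error of a measurable map from bags to rankings. Let $\Psi(f)=E[\anc(f(X),Y)]$, and let $\Psi^*$ be its infimum over all measurable score functions.

\begin{thm}\label{thm:main}
For every $L$, all weights $1=\alpha_1\ge\alpha_2\ge\dots\ge0$, every distribution of $(X,Y)$, every measurable $f$ and every $\epsilon\in(0,1)$,
\[
(1-\epsilon)\,\Err(f)\le72\,\Err^*+\frac{324}{\epsilon}\big(\Psi(f)-\Psi^*\big).
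\]
In particular, $\anc$ has ratio at most $72$.
\end{thm}
\begin{proof}
Put $\delta=\epsilon/18$. Let $\pi$ sort $s$, and let $o$ be any ranking. Obtain $s'$ by moving each $s_l$ a distance $\delta$ toward $-o(l)$, stopping if it arrives earlier. The vector $s'$ does not depend on $Y$. We prove that for every $Y$,
\begin{equation}\label{eq:point}
(1-\epsilon)\,\ell(\pi,Y)\le72\,\ell(o,Y)+\frac{18}{\delta}\big(\anc(s,Y)-\anc(s',Y)\big).
\end{equation}
The theorem follows by setting $s=f(X)$, letting $o$ be a Bayes ranking for $X$, and taking expectations.

Let $u$ and $v$ be the violation vectors of $s$ and $s'$. Let $\xi_1,\xi_2$ be the margins of $v$, and put $F=F_1(v+\xi_1)+F_2(v+\xi_2)$.

\emph{The decrease of the surrogate.} Every label $j$ has $u_j-v_j\ge-\delta$. If $v_j>v^o_j$, the label made a full step that reduced its violation, so $u_j-v_j=\delta$.

The function $G_1$ has gradient $g_l=\phi(v_l+\xi_1)$, $l\in Y$, at $v+\xi_1$. The function $G_2$ has the subgradient $g_{j_r}=\alpha_r(v_{j_r}+\xi_2)_+$ at $v+\xi_2$, where $j_1,j_2,\dots$ lists $\bar Y$ by decreasing $v$. In either case the entries are nonnegative and sum to $F_i(v+\xi_i)$. The entries with $v_j\le v_j^o$ sum to at most $F_i(v^o+\xi_i)$; for $i=2$ this uses that $\|\cdot\|_\alpha$ is a maximum over orderings. Substituting $\xi_1,\xi_2$ into the definition of $\anc(s,Y)$ gives
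\begin{align}
\anc(s,Y)-\anc(s',Y)&\ge\sum_{i=1}^2\big(G_i(u+\xi_i)-G_i(v+\xi_i)\big)\nonumber\\
&\ge\delta\sum_{i=1}^2\big(F_i(v+\xi_i)-2F_i(v^o+\xi_i)\big)
\ \ge\ \delta\Big(\frac F2-4\,\ell(o,Y)\Big).\label{eq:descent}
\end{align}
The last step uses Lemmas~\ref{lem:comp} and~\ref{lem:basic}.

\emph{The error of $\pi$.} Now take $R_l$ with respect to $\pi$. If $j\in\bar Y$ precedes $l\in Y$, then $u_l+u_j=s_j-s_l\ge0$, so
\begin{equation}\label{eq:inv}
v_l+v_j\ge-2\delta.
\end{equation}
Split $Y$ into $Y_1=\{l\in Y:v_l+\xi_1\ge\xi_2\}$ and $Y_2=Y\setminus Y_1$.

For $l\in Y_1$, put $\eta=v_l+\xi_1+2\delta>\xi_2$. By Eq.~\ref{eq:inv}, every irrelevant $j$ before $l$ has $v_j\ge-\eta$. Lemma~\ref{lem:crowd} gives
\[
\phi(R_l)\le9\phi(\eta)\le9\phi(v_l+\xi_1)+\epsilon.
\]
Since $\phi(R_l)$ is either $0$ or at least $1$, we get $(1-\epsilon)\phi(R_l)\le9\phi(v_l+\xi_1)$.

For $j\in\bar Y$, let $m_j$ count the labels of $Y_2$ after $j$. Suppose $m_j\ge1$, and put $\eta=v_j+\xi_2+2\delta$. For each of these labels $l$, Eq.~\ref{eq:inv} gives both $\eta\ge\xi_2-v_l>\xi_1$ and $v_l\ge-\eta$. Lemma~\ref{lem:crowd} yields $m_j\le9(v_j+\xi_2)+\epsilon$. Hence $(1-\epsilon)m_j\le9(v_j+\xi_2)_+$, and this also holds when $m_j=0$.

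If $j_1',j_2',\dots$ lists $\bar Y$ in the order of $\pi$, then $\sum_{l\in Y_2}\phi(R_l)=\sum_r\alpha_rm_{j_r'}$. Adding the contributions of $Y_1$ and $Y_2$, we obtain $(1-\epsilon)\ell(\pi,Y)\le9F$. Together with Eq.~\ref{eq:descent}, this proves Eq.~\ref{eq:point}.
\end{proof}

Eq.~\ref{eq:point} holds for each $Y$ separately. The theorem therefore remains true when the error and the surrogate are both multiplied by any factor $c(Y)\ge0$, which covers the usual normalizations. The weights $(1,0,0,\dots)$ give the infinite push loss \cite{A11}. The scores may also be confined to $[-L,-1]^L$, with $\Psi^*$ taken over such scores, since $s'$ stays in this box. Each maximum in Eq.~\ref{eq:anc} is then the maximum of a piecewise cubic function on $[0,2L]$ with $O(L^2)$ pieces.

\section{Lower Bounds}
\subsection{Settings}
Throughout this section $\alpha_r=1/r$ and $L\ge3$. Each example uses a single bag with a random label set. The model of MIMLfast can give any score vector to a bag with one nonzero instance, once its norm bound is large enough, so the failures below are not caused by a lack of capacity. We describe distributions by unnormalized masses, which does not affect ratios.

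\subsection{Comparison with the Hinge Loss}
Write $h_{lj}=(1+s_j-s_l)_+$, and let $V_l$ be the number of $j\in\bar Y$ with $h_{lj}>0$. We consider
\[
\avg(s,Y)=\sum_{l\in Y:\,V_l>0}\frac{H_{V_l}}{V_l}\sum_{j\in\bar Y}h_{lj},\qquad
\ord(s,Y)=\sum_{l\in Y}\big\|(h_{lj})_{j\in\bar Y}\big\|_\alpha.
\]
The averaged hinge is the surrogate of \cite{HGZ13}, with violations counted up to the margin as in their Algorithm~1 and in \cite{WBU11}. The ordered hinge is its convex counterpart \cite{UBG09}.

\begin{thm}\label{thm:hinge}
Both $\avg$ and $\ord$ have ratio at least $(L+1)/4$. The ratio of $\ord$ is at most $L$.
\end{thm}
\begin{proof}
If $\pi$ sorts $s$, then $\ell(\pi,Y)\le\ord(s,Y)$. At $s_l=-o(l)$, a pair that $o$ orders correctly has $h_{lj}=0$, and every other pair has $h_{lj}\le L$. So $\ord(s,Y)\le L\,\ell(o,Y)$ there, which gives the upper bound.

For the lower bound, put mass $4L^3$ on $[k]$ for odd $k<L$, mass $w_k=L-k-1$ on $[k]$ for even $k$ with $2\le k<L$, and mass $1$ on $\{2,\dots,L\}$. Sums over $k$ below run over these even values. Group the labels into blocks $\{1\},\{2,3\},\{4,5\},\dots$, so that $l$ lies in block $\lfloor l/2\rfloor$. The identity ranking has error $L-1$. The ranking $\pi$ that reverses every block has error $L-1+\sum_kw_k=\lfloor L^2/4\rfloor\ge(L^2-1)/4$. It remains to show that $\pi$ is selected.

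For $\ord$ put $\beta_k=1$. For $\avg$ put $\beta_k=H_m/m$ with $m=\min\{3,L-k\}$. We claim that the infimum of the total surrogate loss is
\[
A=\sum_{l=2}^L\big(1+\lfloor l/2\rfloor\big)+\sum_kw_k\beta_k\le\frac{L^2}{2}.
\]
Let $\zeta$ be the largest $h_{lj}$ with $l$ in an earlier block than $j$. The odd prefixes contribute at least $4L^3\cdot\zeta/L=4L^2\zeta$. This exceeds $A$ if $\zeta\ge1/4$, so suppose $\zeta<1/4$.

Consecutive blocks are then separated by a score gap of at least $1-\zeta$. Put $d_k=|s_k-s_{k+1}|$. For the even prefix $[k]$, only $j=k+1,k+2,k+3$ can have $h_{kj}>0$. The term of label $k$ is therefore at least $\beta_k(1-d_k)$. The set $\{2,\dots,L\}$ has a single irrelevant label, and contributes at least
\[
\sum_{l=2}^L(1+s_1-s_l)\ge\sum_{l=2}^L\big(1+\lfloor l/2\rfloor\big)-L^2\zeta+\sum_k(L-k)d_k,
\]
because $L-k$ labels lie below the gap $d_k$. As $L-k-w_k\beta_k\ge1$, the total is at least $A+\sum_kd_k$.

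Finally, take $s_l=-(1-2\epsilon)\lfloor l/2\rfloor+\epsilon\,(l\bmod2)$. For small $\epsilon>0$ these scores are distinct and are sorted by $\pi$. Under the even prefix $[k]$ they give $V_k=\min\{3,L-k\}$ and $h_{k,k+1}=1+\epsilon$. All other hinge terms of all prefixes are $O(\epsilon)$. The total loss tends to $A$, so $\pi$ is selected.
\end{proof}

The proof also shows that every exact minimizer of $\ord$ has all $d_k=0$. Breaking ties uniformly at random thus still loses a factor $L/8$.

\subsection{Comparison with Other Upper Bounds}
The factor $L$ in Theorem~\ref{thm:hinge} came from two facts: the surrogate bounds the error from above, and its minimum is at most $L\,\Err^*_p$. No convex loss makes this argument much stronger. This is why Theorem~\ref{thm:main} compares slopes.

\begin{thm}\label{thm:bound}
Let $\psi$ be a convex surrogate with $\psi(s,Y)\ge\ell(\pi,Y)$ whenever $\pi$ sorts $s$. If $\inf_sE_p[\psi(s,Y)]\le\rho\,\Err_p^*$ for all $p$, then
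\[
\rho\ge\frac{L-2}{4H_L\ln L}.
\]
\end{thm}
\begin{proof}
Clearly $\rho\ge1$. Fix a ranking $o$. Every convex combination of the finitely many convex functions $\psi(\cdot,Y)-\rho\,\ell(o,Y)$ has infimum at most $0$. By the minimax theorem there is a vector $s^o$ with $\psi(s^o,Y)<\rho\,\ell(o,Y)+\frac12$ for all $Y$.

Suppose that $\ell(o,Y)=0$, $\theta\in[0,1]$ and $\theta\rho\,\ell(o',Y)\le\frac12$. Then $\psi((1-\theta)s^o+\theta s^{o'},Y)<1$, so this vector scores every $l\in Y$ strictly above every $j\in\bar Y$. Let $g(k)$ be the average, over all rankings $o$, of the score that $s^o$ gives to the label in position $k$. Averaging over all simultaneous relabelings of $o,o',Y,l,j$ gives
\begin{equation}\label{eq:mix}
(1-\theta)\big(g(o(l))-g(o(j))\big)+\theta\big(g(o'(l))-g(o'(j))\big)>0.
\end{equation}
The case $\theta=0$ shows that $g$ is strictly decreasing. Subtract a constant so that $g(L)=0$, and let $o$ be the identity.

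First take $Y=[k]$, $l=k$ and $j=k+1$, and let $o'$ move label $k$ to the end. Its error is at most $H_L$, so we may use $\theta_1=1/(2\rho H_L)$. Eq.~\ref{eq:mix} gives $g(k+1)<(1-\theta_1)g(k)$.

Next take $Y=[L-1]$, $l=L-1$ and $j=L$, and let $o'$ move label $L$ to the front. Its error is $L-1$, so we may use $\theta_2=1/(2\rho L)$. Eq.~\ref{eq:mix} gives $g(L-1)>\theta_2\,g(1)$.

Hence $\theta_2<(1-\theta_1)^{L-2}$, and so $2\rho H_L\ln(2\rho L)>L-2$. This proves the claim if $\rho\le L/2$, and the claim is immediate otherwise.
\end{proof}

\subsection{Comparison with Least-Squares and Pairwise Losses}
A \emph{least-squares surrogate} is $\|s-U(Y)\|_2^2$ for an arbitrary map $U$ into $\R^L$. A \emph{weighted pairwise surrogate} is $w(Y)\sum_{l\in Y,j\in\bar Y}\varphi(s_j-s_l)$, where $w>0$ is arbitrary and $\varphi\ge0$ is convex and nondecreasing.

\begin{thm}\label{thm:pair}
Every surrogate of these two kinds has ratio $\Omega(L/\log^2L)$, with an absolute implied constant.
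\end{thm}
\begin{proof}
Assume that the ratio $\rho$ is at most $L$. Consider a least-squares surrogate and a nonempty proper subset $Y$. The point mass at $Y$ has Bayes error zero, so $U(Y)$ is strictly larger on $Y$ than on $\bar Y$. If $U_l(Y)>U_{l'}(Y)$ for some $l,l'\in Y$, adding a small mass at $\{l'\}$ keeps the Bayes error zero but makes the selected error positive. Thus $U(Y)$ is constant on $Y$. Adding a small mass at $Y\cup\{j'\}$ shows in the same way that it is constant on $\bar Y$. Hence $U(Y)$ is $w(Y)\mathbf 1_Y$ plus a constant vector, with $w(Y)>0$.

Now let $|Y\setminus Y'|=1$ and $|Y'\setminus Y|=b\ge1$, and put masses $1/w(Y)$ and $1/w(Y')$ on these two sets. Both kinds of surrogate select every ranking that sorts $\mathbf 1_Y+\mathbf 1_{Y'}$. For least squares this is immediate. For a pairwise surrogate, consider the scores $t(\mathbf 1_Y+\mathbf 1_{Y'})$ as $t\to\infty$. The terms between $Y\setminus Y'$ and $Y'\setminus Y$ come in pairs $\varphi(x)+\varphi(-x)$, and these are at their minimum $2\varphi(0)$. All other terms tend to $\inf\varphi$.

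The two extreme orders of the tied labels have errors $b/w(Y')$ and $H_b/w(Y)$. Each is at most $\rho$ times the other, so
\begin{equation}\label{eq:w}
\frac{b}{\rho H_b}\le\frac{w(Y')}{w(Y)}\le\frac{\rho b}{H_b}.
\end{equation}
Put $k=\lceil\ln L\rceil$, $b=\lfloor(L-1)/k\rfloor$ and $Y_i=\{i+1,\dots,ib+1\}$ for $0\le i\le k$. Apply the left side of Eq.~\ref{eq:w} to consecutive sets, and the right side to the pair $Y_0,Y_k$. This gives
\[
\Big(\frac{b}{\rho H_b}\Big)^k\le\frac{w(Y_k)}{w(Y_0)}\le\rho L\le L^2,
\]
and so $\rho\ge e^{-2}b/H_b$.
\end{proof}

\subsection{Comparison with Plug-In Rules}
One may also estimate more than $L$ expectations and replace sorting by an arbitrary decoder. This is the standard way to build calibrated surrogates \cite{RAT13,RA16}. Here it needs a very large number of outputs even for a constant factor.

\begin{thm}\label{thm:plug}
Let $U$ map label sets to $\R^D$, and let $\rho\ge1$. Suppose that some function of $E_p[U(Y)]$ returns, for every $p$, a ranking with error at most $\rho\,\Err^*_p$. Then
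\[
\ln(D+L)\ge\frac{c\sqrt L}{(\rho H_L)^2}
\]
for an absolute constant $c>0$.
\end{thm}
\begin{proof}
For $S,T\subseteq[n]$, let $\chi_S(T)$ be $1$ if $S$ meets $T$, and $0$ otherwise. We use the following published result \cite{R03,KS10}: if a linear space of functions of $T$ contains, for every $S$, a function within $1/3$ of $2\chi_S-1$ everywhere, then its dimension is $2^{\Omega(\sqrt n)}$.

Put $\kappa=\rho H_L$, $M=24\kappa^2$ and $n=\lfloor L/(36M)\rfloor$. We may assume that $n$ exceeds a large absolute constant, since otherwise the claim holds for small $c$. Let $B=[L]\setminus[n]$, so that $|B|\ge L/2$. A set $T\subseteq[n]$ will stand for the label set $[L]\setminus T$. Let $\mathcal V$ be the span of the constant function and the $D$ coordinates of $T\mapsto U([L]\setminus T)$.

Fix $S\subseteq[n]$. We first show that if two distributions $p,q$ of $T$ give the same expectation to every function in $\mathcal V$, then
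\begin{equation}\label{eq:pq}
E_q[\chi_S]\le M\,E_p[\chi_S]+\tfrac1{36}.
\end{equation}
For $j\in S$ put $a_j=E_q[\mathbf 1_{j\in T}/|T\cap S|]$, with $0/0=0$. Then $a:=\sum_{j\in S}a_j=E_q[\chi_S]$. Let $\mu$ be the law of the label set $\{j\in S:a_j>t\}$, where $t$ is uniform on $[0,1]$. These sets are nested, and $j$ is relevant with probability $a_j$. Put $\lambda=L/(8\kappa)$. The rule returns the same ranking $\pi$ for $p+\lambda\mu$ and for $q+\lambda\mu$.

Under $p+\lambda\mu$, the ranking that lists $S$ by decreasing $a_j$, then $B$, then the other labels has error at most $H_L(L\,E_p[\chi_S]+n)$. Under $q+\lambda\mu$, a ranking that starts with $B$ has error at most $H_L(n+\lambda a)$.

Let $S'$ consist of the labels of $S$ that $\pi$ puts before at least half of $B$. If $T$ meets $S'$, then $\pi$ has error at least $L/4$. Under $q$ this event has probability at least $\sum_{j\in S'}a_j$. Each label of $S\setminus S'$ follows some label of $B$, and all of $B$ is irrelevant under $\mu$. The assumed guarantee therefore gives
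\[
\frac L4\sum_{j\in S'}a_j\le\kappa(n+\lambda a),\qquad
\lambda\sum_{j\in S\setminus S'}a_j\le\kappa\big(L\,E_p[\chi_S]+n\big).
\]
It follows that $a\le a/2+4\kappa n/L+8\kappa^2(E_p[\chi_S]+n/L)$. Hence $a\le M(E_p[\chi_S]+n/L)$, which proves Eq.~\ref{eq:pq}.

By linear programming duality, the maximum of $E_q[\chi_S]-M\,E_p[\chi_S]$ over such pairs $p,q$ equals
\[
\min_{z\in\mathcal V}\Big\{\max_T(\chi_S-z)(T)+\max_T(z-M\chi_S)(T)\Big\}.
\]
Adding a constant to a minimizer gives $z_S\in\mathcal V$ with $\chi_S\le z_S\le M\chi_S+\frac1{36}$.

Let $C_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt{5M}\rceil$. Since $M\ge24$, we have $5M\le k^2\le6M$. Define
\begin{equation}\label{eq:cheb}
P(x)=\frac{C_k(1+(1-x)/M)}{C_k(1+1/M)}.
\end{equation}
The denominator is at least $1+k^2/M\ge6$, so $|P|\le\frac16$ on $[1,M+1]$. On $[1,\infty)$ we have $0\le C_k'/C_k\le k^2$, so $\frac56\le P\le1$ on $[0,\frac1{36}]$. Thus $1-2P(z_S)$ is within $1/3$ of $2\chi_S-1$ for every $S$. These functions lie in the span of the $k$-fold products of elements of $\mathcal V$, whose dimension is at most $(D+1)^k$. Hence $k\ln(D+1)=\Omega(\sqrt n)$, and the theorem follows.
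\end{proof}

The exponent $1/2$ is optimal for a constant ratio. Take $M=L$ and $k=\lceil\sqrt{5L}\rceil$ in Eq.~\ref{eq:cheb}. Then $(1-P(x))/x$ is a polynomial that approximates $1/x$ on $[1,L+1]$ with relative error $1/6$. Substituting it in $H_R=R\sum_{i\ge1}i^{-2}(1+R/i)^{-1}$ gives a polynomial of degree at most $k$ that approximates $H_R$, for $0\le R\le L$, with the same relative error. The $\exp(O(\sqrt L\log L))$ moments of $\mathbf 1_Y$ of order at most $k+1$ therefore suffice for ratio $7/5$.

\subsection{The Limit for All Convex Surrogates}
Finally, no choice of convex loss on sorted scores brings the constant of Theorem~\ref{thm:main} below $2$ for all $L$.

\begin{thm}\label{thm:two}
Let $n=L-1$. Every convex surrogate has ratio at least
\[
\max_{1\le r<n}\Big(1+\frac{H_r}{H_n}-\frac rn\Big)=2-O\Big(\frac{\log\log L}{\log L}\Big).
\]
\end{thm}
\begin{proof}
Assume that the ratio is finite, and fix $r$. Let $p_a$ put mass $a$ on $\{L\}$ and mass $1-a$ on $[n]$. A ranking with $R$ labels before label $L$ has error $aH_R+(1-a)(n-R)$. In particular, $\Err^*_{p_a}\le\min\{aH_n,(1-a)n\}$.

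Let $Z^-$ and $Z^+$ be the sets of scores sorted by some ranking with $R\le r$ and $R\ge r$, respectively. They are closed and cover $\R^L$. The infima $m^\pm(a)$ of $E_{p_a}[\psi(s,Y)]$ over $Z^\pm$ are finite and concave in $a$, hence continuous on $(0,1)$. Since the ratio is finite, only $R=n$ is selected for $a$ near $0$, and only $R=0$ for $a$ near $1$. So $m^+-m^-$ changes sign, and $m^+(a)=m^-(a)$ for some $a\in(0,1)$.

For this $a$ and every $\epsilon>0$, both $Z^-$ and $Z^+$ contain an $\epsilon$-minimizer. The segment between them consists of $\epsilon$-minimizers by convexity, and it meets $Z^-\cap Z^+$ by connectedness. At a point of this intersection, at most $r$ labels of $[n]$ have a score above $s_L$, and at least $r$ have a score of $s_L$ or more. The point is therefore sorted by a ranking with $R=r$.

There are finitely many rankings, so one with $R=r$ is selected. Its error is at least $(H_r/H_n+1-r/n)\,\Err^*_{p_a}$, and $\Err^*_{p_a}>0$. For large $L$, take $r=\lceil n/\ln n\rceil$.
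\end{proof}

\section{Related Work}
The ordered weighted ranking errors and the ordered hinge were introduced by Usunier et al.\ \cite{UBG09}. Weston et al.\ \cite{WBU11} optimized the averaged hinge by sampling labels, and Huang et al.\ \cite{HGZ13} extended this to bags and sub-concepts. The optimality result of Ben-David et al.\ \cite{BLSS12} concerns the margin error of binary linear predictors, so it does not conflict with Theorem~\ref{thm:hinge}.

Duchi et al.\ \cite{DMJ10} and Gao and Zhou \cite{GZ11} proved that common pairwise surrogates are inconsistent. Dembczy\'nski et al.\ \cite{DKH12} showed that univariate losses are consistent when all $\alpha_r$ are equal. Since $RH_L/L\le H_R\le R$ for $R\le L$, their result gives the ratio $L/H_L$ for the harmonic error that we quoted in Section~1. Calauz\`enes et al.\ \cite{CUG12} ruled out calibrated convex surrogates with sorted scores for several ranking measures. In \cite{CU20}, it was shown that whenever such a surrogate exists, a least-squares one exists too. Theorems~\ref{thm:main} and~\ref{thm:pair} show that this equivalence fails for approximation, by a factor $\Omega(L/\log^2L)$. The connectedness argument in Theorem~\ref{thm:two} is a quantitative use of an idea from \cite{CUG12,CU20}.

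Ramaswamy and Agarwal \cite{RA16} studied the number of outputs needed for exact calibration. Zhang \cite{Z26} recently showed that this number is exponential for the Jaccard loss, whereas polynomially many expectations suffice for any fixed additive tolerance. Our guarantees are multiplicative, and Theorem~\ref{thm:plug} separates expectations from general convex losses. Its proof rests on the approximate rank bound of \cite{R03,KS10}, and uses Chebyshev polynomials in the manner of Linial and Nisan \cite{LN90}.

Several ingredients of the anchored surrogate have precedents. The anchor acts like the calibration label of F\"urnkranz et al.\ \cite{FHLB08}, which is the dummy label of MIMLfast, but its score is fixed by $|Y|$. Integrating a monotone function to obtain a convex loss is the idea of the matching loss \cite{AHW95}, which also gives constant-factor guarantees for ReLU regression \cite{DGKKS20}. Moving every coordinate at unit speed toward a competitor is the optimality argument for medians, and median positions give constant factors in rank aggregation \cite{FKMSV04}. Finally, the expected error in Eq.~\ref{eq:loss} is a submodular linear ordering objective minus a constant. The $2$-approximation of Iwata et al.\ \cite{ITT12} applies before this constant is subtracted, so it gives no ratio for the error itself.

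\section{Conclusion}
For the harmonic ranking error with unrestricted scores, the hinge surrogate can lose a factor of order $L$. The best convex surrogate with one sorted score per label loses a factor between $2-o(1)$ and $72$. Least-squares losses, weighted pairwise losses and rules based on polynomially many expectations cannot reach a constant. We have not determined the best constant. It also remains open whether the guarantee has an analogue for restricted models such as a low-dimensional shared space, and whether it can be combined with updates as cheap as the sampled updates of MIMLfast.

\end{document}
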